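\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Inverting Black-box Corruptions by Supervised Learning:\\
Representing the True Posterior Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

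\begin{abstract}
A generative model can be trained on corrupted data by restoring the observations, corrupting the restorations again with a simulator, and retraining until a fixed point is reached. Existing guarantees for this loop assume that the model is accurate for every prior met along the way. We show that the problem can be solved as soon as the model class contains the posterior of the \emph{true} prior. A restoration model is self-consistent exactly when an observation and its re-corrupted copy are exchangeable given the restoration, and the best classifier between the two is an explicit function of the true posterior. This yields (i) a logistic loss on a fixed dataset whose population minimizers are the solutions of the inverse problem, and a polynomial reduction of black-box inversion to supervised learning; and (ii) an estimator that matches the observation law to squared Hellinger error $\eps$ using $O(\log N/\eps)$ observations and $O(C\log N/\eps)$ simulator calls. Here $N$ is the size of the class and $C$ measures how well an initial guess covers the prior. The first bound is optimal, and the second is optimal up to a factor $\log C$. In contrast, (iii) if the class is only known to contain the fields of the true \emph{marginal} stochastic interpolant, no finite budget suffices, even for a class with two elements.
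\end{abstract}

\section{Introduction}

Many scientific datasets record a signal only after an instrument has degraded it. The signal $x$ follows an unknown law $\pi$, and we see $y=\F(x)$, where the random map $\F$ is a program that can be run but offers neither likelihoods nor gradients. Writing $\mu$ for the law of $y$ and $\K$ for the action of $\F$ on distributions, the task is to solve $\K\pi=\mu$. This is the empirical Bayes problem \cite{robbins} without a likelihood.

Modi, Han, Vanden-Eijnden and Bruna \cite{scsi} address it with self-consistent stochastic interpolants (SCSI). The current model restores the observations, the simulator corrupts the restorations, and the model is retrained on the resulting pairs. The model can be a \emph{marginal} transport from $\mu$ to $\pi$, or a \emph{posterior} sampler, in which case the loop is the EM algorithm \cite{rozet,diffem}. They ask how the two compare. They also point out that their KL guarantee assumes a small out-of-distribution error at every iteration, and they leave open a quantitative analysis for given function classes.

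Their analogy with model-free reinforcement learning suggests how to pose the question. That field separates \emph{completeness}, where the class contains every iterate of the algorithm, from \emph{realizability}, where it contains only the answer. Realizability is all that supervised learning needs, but it is insufficient for offline reinforcement learning \cite{foster}. We therefore ask:
\begin{quote}
If a class could be trained successfully on clean--corrupted pairs, can it be trained from corrupted data and a black-box simulator alone? At what cost?
\end{quote}
The difficulty is that even \emph{checking} a candidate prior $\rho$ appears to require a two-sample test between $\K\rho$ and $\mu$, with no model for either law.

For posterior samplers the answer is yes, because the class supplies its own tests. Restore $y$ to $x$ with any model $q_0$, and simulate $y'=\F(x)$. The odds that $y$ rather than $y'$ is the real observation depend only on $q_0$ and the true posterior. Fitting these odds solves the inverse problem without a fixed-point iteration (Theorem~\ref{thm:loss}), and leads to a reduction to supervised learning (Theorem~\ref{thm:erm}, Corollary~\ref{cor:red}). Our main result, Theorem~\ref{thm:main}, gives numbers of observations and simulator calls that match the lower bounds of Theorem~\ref{thm:lower}, the latter up to a logarithm. It places no smoothness, linearity or contraction condition on the channel. For marginal interpolants the answer is no, whatever the algorithm (Theorem~\ref{thm:marg}).

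\paragraph{Additional related works}
The closest guarantees are those for SCSI \cite{scsi} and for black-box EM \cite{diffem,omni,sbeb}. They concern exact updates, or take the error at each intermediate prior as a hypothesis. Other black-box methods use a separate discriminator \cite{ambientgan}, a surrogate likelihood \cite{neb}, or iterated reweighting of a fixed set of simulations \cite{omnifold}. Direct losses are available for particular known noise laws \cite{tweedie,kruse}. We know of no earlier finite-sample guarantee for general black-box channels under realizability of the posterior alone.

Several ingredients have precedents. Cancelling unknown factors by classifying the order of a pair is the idea behind pairwise conditional likelihood \cite{liangqin} and conditional noise-contrastive estimation \cite{cnce}. Contrastive posterior estimation \cite{apt} compares several signals for one observation and needs the prior; we compare two observations for one signal. Our loss has the algebraic form of direct preference optimization \cite{dpo}. The proofs use the standard analysis of maximum likelihood \cite{zhang}, bounded pairwise tests as in $\rho$-estimation \cite{rho,suresh}, and multiplicative weights \cite{lw}. The need to query the simulator at chosen inputs parallels results in reinforcement learning \cite{foster,resets}.

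\section{Preliminaries}

\subsection{Restoration Models}

Signals and observations lie in standard Borel spaces $\X$ and $\Y$, and $\lambda$ is a $\sigma$-finite measure on $\X$. Let $K(\dd y|x)$ be the law of $\F(x)$. For a prior $\rho$, the law of $(x,\F(x))$ is $\rho\otimes K$, and its second marginal is $\K\rho$.

A \emph{restoration model} is a jointly measurable family of probability densities $q(\cdot|y)$ with respect to $\lambda$. It is \emph{positive} if $q>0$ everywhere. It defines
\[
P_q(\dd x,\dd y)=q(x|y)\,\lambda(\dd x)\,\mu(\dd y),\qquad \pi_q(x)=\int q(x|y)\,\mu(\dd y).
\]
As in \cite{scsi}, the estimate of $\pi$ is the law $\pi_q$ of a restored observation. We write $q_*$ for the true posterior, so that $P_*:=P_{q_*}=\pi\otimes K$. Section~\ref{sec:case} explains how diffusion samplers fit this definition.

\paragraph{Notation}
The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. It satisfies the data-processing inequality, $\|P-Q\|_1\le 2H$, and $H^2\le\mathrm{KL}$. For a measure $M$ on triples $(x,y,y')$, we denote by $\check M$ its image under the exchange of $y$ and $y'$. The words symmetric and antisymmetric refer to this exchange.

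\subsection{Problem Setup}

The learner receives iid observations from $\mu=\K\pi$, may run $\F$ at any input, and may sample from an initial guess $\nu$ for the prior. It is given a class $\Q$ of $N\ge2$ restoration models, which it can evaluate, sample and integrate. Infinite classes are treated in Remark~\ref{rem:net}.

\begin{assumption}[Realizability]\label{a:real}
$q_*\in\Q$, and the density of $\pi$ is positive $\lambda$-almost everywhere.
\end{assumption}
\begin{assumption}[Coverage]\label{a:cov}
$\pi\le C\nu$ for a known integer $C\ge1$.
\end{assumption}
The posterior of $\nu$, or of any prior other than $\pi$, need not be close to a member of $\Q$.

\paragraph{Measuring self-consistency}
Let $M_q$ be the law of the triple
\[
y\sim\mu,\qquad x\sim q(\cdot|y),\qquad y'=\F(x),
\]
and define the \emph{defect} $\D(q)=H^2(M_q,\check M_q)$. The $(x,y)$-marginals of $M_q$ and $\check M_q$ are $P_q$ and $\pi_q\otimes K$, so
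\begin{equation}\label{eq:dpi}
H^2(\mu,\K\pi_q)\le H^2(P_q,\pi_q\otimes K)\le\D(q).
\end{equation}
Conversely, if $P_q=\pi_q\otimes K$, then $y$ and $y'$ are iid given $x$. Hence $\D(q)=0$ if and only if $\K\pi_q=\mu$ and $q$ is the posterior of $\pi_q$.

\paragraph{Condition number}
To pass from observations to signals we use the Hellinger version of the condition number in \cite{scsi},
\[
\chi=\max_{q\in\Q}\frac{H^2(\pi,\pi_q)}{H^2(\mu,\K\pi_q)}\ge1\qquad(0/0:=1).
\]
By \eqref{eq:dpi} and the triangle inequality through $\pi_q\otimes K$, if $\chi<\infty$ then every $q\in\Q$ satisfies
\begin{equation}\label{eq:chi}
H^2(\pi,\pi_q)\le\chi\,\D(q),\qquad
\E_{y\sim\mu}H^2\big(q(\cdot|y),q_*(\cdot|y)\big)\le4\chi\,\D(q).
\end{equation}
A bound on the defect therefore controls the observation law, the prior and the posterior.

\section{Self-Consistency as a Classification Problem}

Fix any positive model $q_0$ and draw triples from $M_0:=M_{q_0}$. For a positive model $q$, write
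\[
r=\frac{q(x|y)}{q_0(x|y)},\qquad r'=\frac{q(x|y')}{q_0(x|y')},
\]
and define the \emph{exchange loss}
\begin{equation}\label{eq:loss}
\ell_q(x,y,y')=\log\Big(1+\frac{r}{r'}\Big),\qquad \LL(q)=\E_{M_0}\ell_q .
\end{equation}
This is the logistic loss of a classifier that declares $y$ to be the real observation with probability $r'/(r+r')$. The training distribution does not depend on $q$, and each triple costs one observation and one simulator call. All proofs are in Appendix~\ref{app}.

\begin{theorem}[One classification problem inverts the channel]\label{thm:loss}
Suppose $q_*$ is positive.
\begin{enumerate}
\item[(i)] Every positive $q$ satisfies $\LL(q)\ge\LL(q_*)$, with equality if and only if $\D(q)=0$. If $\K$ is injective, $q_*$ is the only minimizer up to $\lambda\otimes\mu$-null sets.
\item[(ii)] Let $q$ be positive with $\LL(q)<\infty$, and suppose $m\mapsto\int q(\cdot|y)\,m(\dd y)$ is injective on finite signed measures. If $\LL$ is stationary at $q$ along every path $q_s(x|y)\propto q(x|y)e^{s\psi(x,y)}$ with $\psi$ bounded, then $q$ is a global minimizer.
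\end{enumerate}
\end{theorem}

In words, the optimal classifier forces $q(x|y)=\rho(x)\,\frac{\dd K(\cdot|x)}{\dd\mu}(y)$ for some function $\rho$. The normalization $\int q(x|y)\lambda(\dd x)=1$, which a sampler satisfies by construction, is then the equation $\K\rho=\mu$.

\section{Theoretical Analysis}

\subsection{Reduction to Supervised Learning}

In this subsection all models are positive. The loss \eqref{eq:loss} is insensitive to mass that $q$ places where $q_0$ rarely goes, so we charge for that mass. For $B\ge1$, let
\[
\phi_q(x,y,y')=\int q(u|y)\,\one\{q(u|y)>Bq_0(u|y)\}\,\lambda(\dd u)+r\,\one\{r\le B<r'\},
\]
and set $\mathcal R(q)=\E_{M_0}[B\ell_q+\phi_q]$. This is again the mean of a computable loss on the same triples.

\begin{theorem}[Excess risk controls the defect]\label{thm:erm}
Let $\delta_B=P_*(q_*>Bq_0)$. Every positive $q$ satisfies
\[
\D(q)\le4\big(\mathcal R(q)-\mathcal R(q_*)\big)+8\delta_B .
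\]
If $q_*\in\Q$ and $\hat q$ minimizes the average of $B\ell_q+\phi_q$ over $\Q$ on $n$ iid triples, then
\[
\E\,\D(\hat q)\le\frac{16B\log N}{n}+8\delta_B .
\]
\end{theorem}

The excess risk is measured on the training distribution, and $q_0$ only has to cover the true posterior. Such a $q_0$ can be built from $\nu$ by further supervised steps. Choose $q_1\in\Q$. For $j=1,\dots,k$, draw $m$ fresh pairs from $\nu\otimes K$, and let $q_{j+1}\in\Q$ maximize the number of pairs at which $q(x|y)>2\max_{i\le j}q_i(x|y)$. Then apply Theorem~\ref{thm:erm} with $q_0=\frac1k\sum_{j\le k}q_j$ and $B=2k$.

\begin{corollary}[Polynomial reduction]\label{cor:red}
Under Assumptions~\ref{a:real} and~\ref{a:cov}, with $R=\E_{\nu\otimes K}\log_2(\max_{q\in\Q}q/q_1)$,
\[
\E\,\D(\hat q)\le\frac{32k\log N}{n}+\frac{16CR}{k}+\frac{8C\log N}{m}.
\]
Thus expected defect $\eps$ is reached with $O(1+CR/\eps)$ empirical risk minimizations over $\Q$, and with numbers of observations and simulator calls polynomial in $C$, $R$, $\log N$ and $1/\eps$.
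\end{corollary}

\subsection{Optimal Numbers of Observations and Simulator Calls}

We now remove $R$, the positivity of the models, and all dependence of the number of observations on $C$. The procedure has two phases. The first learns an envelope $h(x,y)$ that lies above most of $q_*$ and has total mass $O(C)$. The second restores fresh observations according to $h$, so that one set of simulations can test all the candidates. Fix $\eps\in(0,1)$, and let $n=\lceil\log N/\eps\rceil$ and $\zeta=\eps/C$.

\paragraph{Phase 1: learning where to simulate}
Let $w_1$ be the uniform distribution on $\Q$. For $t=1,\dots,n$:
\begin{enumerate}
\item Define the upper quantile
\[
h_t(x,y)=\max\big\{u\ge0:\ w_t\{q:q(x|y)\ge u\}\ge\zeta\big\}.
\]
Let $A_t^q(x,y)$ equal $1$ if $q(x|y)>h_t(x,y)$ and $0$ if $q(x|y)<h_t(x,y)$. On ties, give it the common value in $[0,1]$ for which $\sum_q w_t(q)A^q_t(x,y)=\zeta$.
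\item Draw one observation $y_t$ and $C$ pairs $(x_j,y'_j)\sim\nu\otimes K$. Set
\[
U_t(q)=\int A_t^q(x,y_t)\,q(x|y_t)\,\lambda(\dd x),\qquad
V_t(q)=1-\prod_{j=1}^C\big(1-A^q_t(x_j,y_j')\big).
\]
\item Update $w_{t+1}(q)\propto w_t(q)\exp\big(V_t(q)-U_t(q)/8\big)$.
\end{enumerate}
Output $h=\frac2n\sum_{t\le n}h_t$. A candidate pays for the mass it puts above the current quantile, and is rewarded when a simulation lands there.

\paragraph{Phase 2: testing exchangeability}
For $q,q'\in\Q$ define, with $0/0=0$,
\begin{equation}\label{eq:test}
f_{q,q'}(x,y,y')=\frac{q(x|y)\,q'(x|y')-q(x|y')\,q'(x|y)}{q(x|y)\,q'(x|y')+q(x|y')\,q'(x|y)},
\qquad g_{q,q'}=f_{q,q'}-\tfrac12f_{q,q'}^2 .
\end{equation}
Draw $n$ fresh observations $y_i$. For each one, draw a Poisson point process $(x_{ij})_j$ with intensity $h(x,y_i)\lambda(\dd x)$, which is finite because $h\le2\sum_q q$. Simulate $y'_{ij}=\F(x_{ij})$, and let
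\[
Z_i(q,q')=\sum_j\min\Big(1,\frac{q(x_{ij}|y_i)}{h(x_{ij},y_i)}\Big)\,g_{q,q'}(x_{ij},y_i,y_{ij}')
+\int\big(q(x|y_i)-h(x,y_i)\big)_+\lambda(\dd x).
\]
With $\bar Z=\frac1n\sum_iZ_i$, return $\hat q\in\arg\min_{q}\max_{q'}\bar Z(q,q')$.

\paragraph{Misspecification}
The guarantee needs only an approximate form of our assumptions. Suppose some $q^\circ\in\Q$ has $\pi^\circ:=\pi_{q^\circ}>0$ almost everywhere, and let $K^\circ(\dd y|x)=q^\circ(x|y)\mu(\dd y)/\pi^\circ(x)$ be the channel it implies. We require
\begin{equation}\label{eq:approx}
\max_{q\in\Q}\ \E_{x\sim\pi_q}H^2\big(K(\cdot|x),K^\circ(\cdot|x)\big)\le\eps,
\qquad(\pi^\circ-C\nu)_+(\X)\le\eps .
\end{equation}
Under Assumptions~\ref{a:real} and~\ref{a:cov}, both left-hand sides vanish for $q^\circ=q_*$.

\begin{theorem}[Realizability suffices, at the optimal rate]\label{thm:main}
Assume \eqref{eq:approx}. The procedure uses $2\lceil\log N/\eps\rceil$ observations and at most $129\,C\lceil\log N/\eps\rceil$ simulator calls in expectation, and
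\[
\E\,H^2(\mu,\K\pi_{\hat q})\le\E\,\D(\hat q)\le2200\,\eps .
\]
By \eqref{eq:chi}, the prior and the posterior are recovered with expected squared Hellinger error $O(\chi\eps)$.
\end{theorem}

Maximum likelihood on $n$ clean--corrupted pairs learns the posterior with error $O(\log N/n)$. With enough simulations and no clean data, the bound grows only by the factor $\chi$.

\begin{remark}[Infinite classes]\label{rem:net}
Suppose $q_*\in\{q_\theta\}$, where $\theta$ ranges over the unit ball of $\R^p$ and $\log q_\theta(x|y)$ is $L$-Lipschitz in $\theta$ for all $(x,y)$. A net of radius $\sqrt\eps/(2L)$ contains a model with $|\log(q^\circ/q_*)|\le\sqrt\eps/2$. Then $|\log(\dd K^\circ/\dd K)|\le\sqrt\eps$ and $\pi^\circ\le2\pi$. Under Assumption~\ref{a:cov} the net satisfies \eqref{eq:approx} with $2C$ in place of $C$, and $\log N\le p\log(1+4L/\sqrt\eps)$.
\end{remark}

\subsection{Lower Bounds}

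In the next theorem the learner may query the simulator adaptively and may output a model outside $\Q$.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for integers $N\ge C\ge4$ and $\eps\le c$. Consider the instances with $|\Q|\le N$ that satisfy Assumptions~\ref{a:real} and~\ref{a:cov}.
\begin{enumerate}
\item[(i)] A learner with $\E H^2(\mu,\K\pi_{\hat q})\le\eps$ on all of them needs at least $c\log N/\eps$ observations.
\item[(ii)] On some instance, such a learner makes at least $c\,C\log N/(\eps\log C)$ simulator calls in expectation, even if it knows $\mu$.
\item[(iii)] For $\chi_0\ge1/c$, a learner with $\E H^2(\pi,\pi_{\hat q})\le\eps$ on all those with $\chi\le\chi_0$ needs at least $c\chi_0\log N/\eps$ observations.
\end{enumerate}
\end{theorem}

In high dimension $C$ can be exponentially large. By (ii) this cost is inherent to black-box access, and by Theorem~\ref{thm:main} it can be paid in simulations alone.

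The simulator calls in Theorem~\ref{thm:main} form two batches: one from $\nu$, and one from restored observations. The second batch, which is the re-corruption step of \cite{scsi}, cannot be replaced by more of the first.

\begin{proposition}[Simulations from $\nu$ do not suffice]\label{prop:offline}
There is $c>0$ such that for all $n,m$ there are a class $\Q$ of two models and a family of instances with the following properties. Each instance has an injective channel and satisfies Assumptions~\ref{a:real} and~\ref{a:cov} with $C=2$, and its wrong model $q$ has $H^2(\mu,\K\pi_q)\ge c$. Any rule that selects a model from $n$ observations and $m$ iid pairs from $\nu\otimes K$ errs with probability at least $1/3$ on some instance.
\end{proposition}

\section{Case Study: Posterior and Marginal Interpolants}\label{sec:case}

\paragraph{Posterior interpolants}
The density of a diffusion sampler's output is intractable, but that of its trajectory is explicit. For signals in $\R^d$, consider
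\[
\dd X_t=b(t,X_t,y)\,\dd t+\dd W_t,\qquad X_0=0,\qquad x=X_1 .
\]
Take $\X$ to be path space, $\lambda$ to be Wiener measure, and the channel to be $X\mapsto\F(X_1)$. When Girsanov's theorem applies, for instance for drifts of linear growth, the sampler is the positive restoration model
\[
q_b(X|y)=\exp\Big(\int_0^1b(t,X_t,y)\cdot\dd X_t-\frac12\int_0^1|b(t,X_t,y)|^2\,\dd t\Big).
\]
Suppose the posterior of $x$ has a positive Lebesgue density. Let $I_t=tx+\sqrt{t(1-t)}\,z$ with $z$ standard Gaussian, and let
\[
b_*(t,u,y)=\frac{\E[x\mid I_t=u,\,y]-u}{1-t}
\]
be the drift that regression on clean pairs would learn. This is the F\"ollmer drift \cite{follmer,chen}: its trajectory is a Brownian bridge from $0$ to a posterior sample. Given its endpoint, the bridge does not depend on $y$. Hence $q_{b_*}$ is the posterior on path space of the prior ``draw $x\sim\pi$, then a bridge to $x$''. Lifting $\nu$ in the same way preserves $C$.

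Our results therefore apply whenever the class of drifts contains $b_*$. The loss \eqref{eq:loss} is computed by evaluating the drift along a stored restoration trajectory twice, once given $y$ and once given $y'$. No variational bound is involved. The lifted channel is not injective, but \eqref{eq:dpi} passes to the endpoint $X_1$, and so does \eqref{eq:chi} with $\chi$ defined through endpoint laws.

\paragraph{Comparison with EM}
The fixed-point iteration has no such guarantee. Let the channel flip a sign $x\in\{\pm1\}$ with probability $1/4$, let $\pi$ have mean $1/2$, and let $\Q=\{q_*,q_u\}$, where $q_u$ is the posterior of the uniform prior. Then $q_*/q_u=(1+x/2)/(1+y/4)$. Under $\pi_{q_u}\otimes K$ we have $\E x=1/8$ and $\E y=1/16$, so
\[
\E\log(q_*/q_u)=\tfrac12\log\tfrac45+\tfrac1{16}\log3-\tfrac1{32}\log\tfrac53<0 .
\]
Retraining by maximum likelihood therefore returns $q_u$ forever, even with infinite data. The exchange loss with $q_0=q_u$ selects $q_*$ in one step.

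\paragraph{Marginal interpolants}
The marginal scheme of \cite{scsi} uses the interpolant $I_t=\alpha_tx+\beta_t\F(x)+\gamma_tz$ \cite{si}. Its target is the pair of fields
\[
\Theta=\big(\E[\dot I_t\mid I_t=\cdot\,],\ \E[z\mid I_t=\cdot\,]\big),\qquad x\sim\pi .
\]
For this target, realizability does not suffice.

\begin{theorem}[Marginal realizability does not suffice]\label{thm:marg}
Fix any schedule with $\alpha_t,\beta_t\ge0$. There are laws $\mu,\nu$ and $\pi_\pm\le2\nu$ on $\R$, two pairs of fields $\Theta_\pm$, and channels $K_{\pm,\omega}$ indexed by $\omega\ge2$, such that:
\begin{enumerate}
\item[(i)] $\K_{\pm,\omega}\pi_\pm=\mu$, and the fields of $(\pi_\pm,K_{\pm,\omega})$ are exactly $\Theta_\pm$ for every $\omega$;
\item[(ii)] the wrong prior is far from self-consistent: $H^2(\mu,\K_{\pm,\omega}\pi_\mp)\ge10^{-3}$;
\item[(iii)] for any finite $m$ and any learner that knows $\mu$ and makes at most $m$ adaptive simulator calls, the infimum over $(\pm,\omega)$ of its probability of identifying the sign is at most $1/2$.
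\end{enumerate}
\end{theorem}

Here the class has two elements, the coverage constant is $2$, and the condition number over the class is bounded. The obstruction is that a marginal interpolant sees only part of the Fourier transform of the joint law of $(x,y)$. The information that refutes the wrong prior can lie entirely in the other part. The posterior retains it: in these examples it depends on $\omega$ while the fields do not. So the marginal fields can be much simpler to represent, and for the same reason they can be impossible to verify.

\section{Conclusion}

A class that contains the true posterior also contains the tests needed to find it. This reduces black-box inversion to supervised learning and determines its cost in observations and, up to a logarithm, in simulations. It also separates posterior from marginal transport by the information they carry, which complements the comparison of convergence speeds in \cite{scsi}.

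These results do not bound running time. Theorem~\ref{thm:main} keeps a weight for every candidate, and Corollary~\ref{cor:red} treats empirical risk minimization as an oracle. We have not tested the exchange loss experimentally. The posterior must also have a density, so noiseless continuous channels are covered only after noise is added. It remains to identify structured channels for which adaptive simulation reduces the dependence on $C$.

\appendix
\section{Proofs}\label{app}

We repeatedly use the following bound. Suppose that for each $q\in\Q$, $\bar\xi_q$ is the average of $n$ iid copies of a variable $\xi_q$ with $\E e^{s\xi_q}\le1$, where $s>0$. Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_q\bar\xi_q\le\frac1{sn}\log\sum_q\E e^{sn\bar\xi_q}\le\frac{\log N}{sn}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:loss}}

By Bayes' rule, $K(\dd y'|x)=q_*(x|y')\mu(\dd y')/\pi(x)$ for almost every $x$. Hence $M_0$ has density $q_0(x|y)q_*(x|y')/\pi(x)$ with respect to the symmetric measure $\lambda\otimes\mu\otimes\mu$. Let $S=M_0+\check M_0$, $p_q=r'/(r+r')$ and $p_*=p_{q_*}$. The factor $\pi(x)$ cancels in $\dd M_0/\dd S$, which gives
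\[
M_0=p_*S,\qquad \check M_0=(1-p_*)S .
\]
The exchange sends $p_q$ to $1-p_q$, and $\int F\,\dd S=2\E_{M_0}F$ for symmetric $F$. Symmetrizing the integrands gives $\LL(q_*)\le\log2$ and
\begin{equation}\label{eq:excess}
\LL(q)-\LL(q_*)=\E_{M_0}\,\mathrm{kl}(p_*\|p_q),
\end{equation}
where $\mathrm{kl}$ is the Bernoulli divergence.

Next, $M_q=rp_*S$ and $\check M_q=r'(1-p_*)S$. Write $p_q=\cos^2\vartheta$ and $p_*=\cos^2\vartheta_*$ with angles in $(0,\pi/2)$. Since $r=(r+r')\sin^2\vartheta$ and $r'=(r+r')\cos^2\vartheta$,
\begin{equation}\label{eq:sin}
\D(q)=\int(r+r')\sin^2(\vartheta-\vartheta_*)\,\dd S .
\end{equation}
Both \eqref{eq:excess} and \eqref{eq:sin} vanish exactly when $p_q=p_*$ $S$-almost everywhere. If $\D(q)=0$ and $\K$ is injective, then $\pi_q=\pi$ and $P_q=P_*$. This proves (i).

For (ii), let $J=(p_*-p_q)S$. This is an antisymmetric finite signed measure. Let $G$ be its $(x,y)$-marginal and $G_\Y$ its $y$-marginal. Put $\bar\psi(x,y)=\psi(x,y)-\int\psi(u,y)q(u|y)\lambda(\dd u)$. The derivative of $\ell_{q_s}$ is bounded, so
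\[
\frac{\dd}{\dd s}\LL(q_s)\Big|_{s=0}
=\int p_*(1-p_q)\big(\bar\psi(x,y)-\bar\psi(x,y')\big)\dd S=\int\bar\psi\,\dd G .
\]
Stationarity for all $\psi$ means that $G(\dd x,\dd y)=q(x|y)\lambda(\dd x)G_\Y(\dd y)$. By antisymmetry the $x$-marginal of $G$ is zero. Injectivity then gives $G_\Y=0$, and so $G=0$. Therefore
\[
\int\big(\psi(x,y)-\psi(x,y')\big)(p_*-p_q)\,\dd S=0
\]
for every bounded $\psi$. For $\psi=\tanh\log(q/q_*)$ the two factors have the same sign and the same zeros. Hence $p_q=p_*$ almost everywhere. \qed

\subsection{Proofs of Theorem~\ref{thm:erm} and Corollary~\ref{cor:red}}

Define
\[
\Gamma(q)=\E_{M_0}[2-2\cos(\vartheta-\vartheta_*)],\qquad
T(q)=\E_{M_0}\phi_q=M_q\big(\max(r,r')>B\big).
\]
On the symmetric set $\{\max(r,r')\le B\}$, bound the integrand of \eqref{eq:sin} using $\sin^2\le2-2\cos$. The complement contributes to $\D(q)$ at most its mass under $M_q+\check M_q$. Thus
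\begin{equation}\label{eq:cal}
\D(q)\le4B\,\Gamma(q)+2T(q).
\end{equation}
The integrand of $\Gamma$ is the squared Hellinger distance between two Bernoulli laws, so $\Gamma(q)\le\LL(q)-\LL(q_*)$ by \eqref{eq:excess}. Under $M_{q_*}$ both $(x,y)$ and $(x,y')$ have law $P_*$, so $T(q_*)\le2\delta_B$. The first claim follows.

For the second claim, symmetrization gives
\[
\E_{M_0}e^{-(\ell_q-\ell_{q_*})/2}=\int\sqrt{p_*p_q}\,\dd S=1-\Gamma(q)/2\le e^{-\Gamma(q)/2}.
\]
Also $0\le\phi_q\le2B$ and $e^{-u}\le1-u/2$ on $[0,1]$, so $\E_{M_0}e^{-\phi_q/(2B)}\le e^{-T(q)/(4B)}$. Apply \eqref{eq:max} to $\Gamma(q)-\ell_q+\ell_{q_*}$ with $s=1/2$, and to $T(q)/2-\phi_q$ with $s=1/(2B)$. Since the empirical risk of $\hat q$ is at most that of $q_*$,
\[
\E\big[B\,\Gamma(\hat q)+T(\hat q)/2\big]\le\frac{4B\log N}{n}+T(q_*).
\]
Multiplying by $4$ and using \eqref{eq:cal} proves Theorem~\ref{thm:erm}.

For the corollary, let $a_j(q)=(\nu\otimes K)(q>2\max_{i\le j}q_i)$. An indicator $I$ of mean $a$ satisfies $\E e^{I-2a}\le1$. By \eqref{eq:max}, conditionally on the past, and by the choice of $q_{j+1}$,
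\[
\E\,a_j(q_*)\le2\,\E\,a_j(q_{j+1})+\frac{\log N}{m}.
\]
The running maximum at least doubles on the event measured by $a_j(q_{j+1})$, so $\sum_{j\le k}a_j(q_{j+1})\le R$. Since $a_j(q_*)$ is nonincreasing in $j$, we get $\E a_k(q_*)\le2R/k+\log N/m$. Finally, $Bq_0\ge2\max_{i\le k}q_i$ and $P_*\le C\,\nu\otimes K$, so $\delta_B\le Ca_k(q_*)$. Apply Theorem~\ref{thm:erm} conditionally on $q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $P^\circ=P_{q^\circ}=\pi^\circ\otimes K^\circ$, and set
\[
|h|=\iint h\,\dd\lambda\,\dd\mu,\qquad \tau=\iint(q^\circ-h)_+\,\dd\lambda\,\dd\mu .
\]

\begin{lemma}[The envelope]\label{lem:env}
$\E|h|\le128\,C$ and $\E\tau\le64\,\eps$.
\end{lemma}

\begin{proof}
Both $U_t$ and $V_t$ take values in $[0,1]$. Since $V_t(q)\le\sum_jA^q_t(x_j,y_j')$, and since $q\ge h_t$ wherever $A_t^q>0$,
\[
\sum_qw_t(q)V_t(q)\le C\zeta=\eps,\qquad
\sum_qw_t(q)U_t(q)\ge\zeta\int h_t(x,y_t)\lambda(\dd x).
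\]
For $U,V\in[0,1]$ we have $e^{V-U/8}\le(1+2V)(1-U/16)\le1+2V-U/16$. This bounds the normalizing constant of each update. From $w_{n+1}(q^\circ)\le1$ we obtain
\begin{equation}\label{eq:pot}
\sum_{t\le n}\Big(V_t(q^\circ)-\frac{U_t(q^\circ)}8\Big)
\le\log N+2n\eps-\frac\zeta{16}\sum_{t\le n}\int h_t(x,y_t)\lambda(\dd x).
\end{equation}

Let $\E_t$ denote expectation given the rounds before $t$. Put $A=A_t^{q^\circ}$, $u_t=\int A\,\dd P^\circ$ and $p_t=\int A\,\dd(\nu\otimes K)$. Then
\[
\E_tU_t(q^\circ)=u_t,\qquad \E_tV_t(q^\circ)=1-(1-p_t)^C\ge\tfrac12\min(Cp_t,1).
\]
The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ and the two conditions in \eqref{eq:approx} give
\[
u_t\le2\int A\,\dd(\pi^\circ\otimes K)+2\eps\le2\min(Cp_t,1)+4\eps\le4\,\E_tV_t(q^\circ)+4\eps .
\]
So the $t$-th term on the left of \eqref{eq:pot} has conditional mean at least $u_t/8-\eps$. Taking expectations and using $\log N\le n\eps$,
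\[
\frac1n\sum_{t\le n}\E\Big[\frac{u_t}8+\frac{\zeta\,|h_t|}{16}\Big]\le4\eps .
\]
This gives $\E|h|\le128\,C$. At a point where $q^\circ>h$, at least half of the indices $t$ have $h_t<q^\circ$, and for these $A_t^{q^\circ}=1$. Hence $\tau\le P^\circ(q^\circ>h)\le\frac2n\sum_tu_t$, which has mean at most $64\eps$.
\end{proof}

The expected number of simulator calls is therefore $Cn+n\E|h|\le129\,Cn$.

We next show that the class contains a nearly optimal test against each candidate. For $q\in\Q$ let $\E_q$ denote expectation under $M_q$, and define
\[
F_q=\frac{\dd(M_q-\check M_q)}{\dd(M_q+\check M_q)},\qquad\Delta(q)=\E_qF_q^2 .
\]
Since $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, we have $\Delta(q)\le\D(q)\le2\Delta(q)$. Every bounded antisymmetric $f$ satisfies
\begin{equation}\label{eq:anti}
\E_qf=\tfrac12\int f\,\dd(M_q-\check M_q)=\E_q[fF_q].
\end{equation}

\begin{lemma}[The class supplies the tests]\label{lem:test}
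For every $q\in\Q$, $\E_q(f_{q,q^\circ}-F_q)^2\le4\eps$. Moreover $\Delta(q^\circ)\le4\eps$.
\end{lemma}

\begin{proof}
Define $M^\circ_q$ like $M_q$, with $K^\circ$ in place of $K$. By \eqref{eq:approx}, $H^2(M_q,M_q^\circ)\le\eps$. The density of $M_q^\circ$ with respect to $\lambda\otimes\mu\otimes\mu$ is $q(x|y)q^\circ(x|y')/\pi^\circ(x)$. Comparing with \eqref{eq:test},
\[
f_{q,q^\circ}=\frac{\dd(M^\circ_q-\check M^\circ_q)}{\dd(M^\circ_q+\check M^\circ_q)} .
\]
Take densities with respect to a common dominating measure, and form the planar vectors $v=(M_q^{1/2},\check M_q^{1/2})$ and $v^\circ=((M^\circ_q)^{1/2},(\check M^\circ_q)^{1/2})$. Where both are nonzero, let $\varphi$ and $\varphi^\circ$ be their polar angles. Then $F_q=\cos2\varphi$ and $f_{q,q^\circ}=\cos2\varphi^\circ$, so
\[
|v|\,|f_{q,q^\circ}-F_q|\le2|v|\,|\sin(\varphi-\varphi^\circ)|\le2|v-v^\circ| .
\]
The outer inequality also holds when either vector vanishes. Squaring and integrating gives $2\E_q(f_{q,q^\circ}-F_q)^2\le8H^2(M_q,M^\circ_q)\le8\eps$.

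Finally, $M^\circ_{q^\circ}$ is symmetric, so the triangle inequality gives $\Delta(q^\circ)\le\D(q^\circ)\le4\eps$.
\end{proof}

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $\eta=1/36$. Conditionally on Phase 1, for all $q,q'\in\Q$,
\[
\log\E e^{-\eta Z_1(q,q^\circ)}\le-\eta\big(\Delta(q)/4-3\eps\big),\qquad
\log\E e^{\eta Z_1(q^\circ,q')}\le\eta\,(4\eps+3\tau).
\]
\end{lemma}

\begin{proof}
Fix $q,q'$ and abbreviate $f=f_{q,q'}$, $g=g_{q,q'}$, $Z=Z_1(q,q')$. Then $-\frac32\le g\le\frac12$ and $|g|\le\frac32|f|$. Let $s=\pm\eta$ and $v_s(y)=\E_q[e^{sg}-1\mid y]$.

Given $y$, the pairs $(x_{1j},y'_{1j})$ form a Poisson process with intensity $h(x,y)\lambda(\dd x)K(\dd y'|x)$. We use its exponential formula, then $e^{\varrho z}-1\le\varrho(e^z-1)$ for $\varrho\in[0,1]$, and then $e^{z}-1\ge z$:
\begin{align*}
\log\E[e^{sZ}\mid y]
&\le\iint\Big(\min(q,h)\,(e^{sg}-1)+s\,(q-h)_+\Big)K(\dd y'|x)\lambda(\dd x)\\
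&\le v_s(y)+s\iint(q-h)_+(1-g)\,K(\dd y'|x)\lambda(\dd x).
\end{align*}
The last term is nonpositive for $s=-\eta$. For $s=\eta$ it is at most $\frac52\eta\,\tau_q(y)$, where $\tau_q(y)=\int(q-h)_+\dd\lambda\le1$. By Jensen's inequality and the bound $\exp(e^z-1)\le1+z+2z^2$ for $|z|\le1/24$,
\begin{equation}\label{eq:v}
\E e^{v_s(y)}\le1+s\,\E_qg+\tfrac92\eta^2\,\E_qf^2=1+s\,\E_qg+\tfrac\eta8\,\E_qf^2 .
\end{equation}

Take $q'=q^\circ$ and $s=-\eta$. By \eqref{eq:anti} and Lemma~\ref{lem:test},
\[
\E_qg=\tfrac12\Delta(q)-\tfrac12\E_q(f-F_q)^2\ge\tfrac12\Delta(q)-2\eps,\qquad
\E_qf^2\le2\Delta(q)+8\eps .
\]
Substituting in \eqref{eq:v} gives the first claim.

Now take $q=q^\circ$ and $s=\eta$. By \eqref{eq:anti},
\[
\E_qg+\tfrac18\E_qf^2=\E_q\big[fF_q-\tfrac38f^2\big]\le\tfrac23\Delta(q^\circ)\le4\eps .
\]
Since $v_\eta\le e^{\eta/2}-1$, we have $e^{v_\eta+\frac52\eta\tau_q}\le e^{v_\eta}+3\eta\tau_q$. Hence $\E e^{\eta Z}\le1+4\eta\eps+3\eta\tau$, which gives the second claim.
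\end{proof}

To conclude, apply \eqref{eq:max} to both parts of Lemma~\ref{lem:mgf}, using $\log N/(\eta n)\le36\eps$ and Lemma~\ref{lem:env}:
\[
\E\max_q\big[\Delta(q)/4-\bar Z(q,q^\circ)\big]\le39\eps,\qquad
\E\max_{q'}\bar Z(q^\circ,q')\le40\eps+3\E\tau\le232\eps .
\]
By the definition of $\hat q$, we have $\bar Z(\hat q,q^\circ)\le\max_{q'}\bar Z(q^\circ,q')$. Therefore $\E\Delta(\hat q)\le4\cdot271\,\eps$, and $\E\D(\hat q)\le2168\,\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions $\nu$ is uniform, and $\Q$ consists of the posteriors of all the instances. Expectations include a uniformly random choice of instance.

\paragraph{Observations}
Let $D=\lfloor\log_2N\rfloor$, $\X=\Y=[D]\times\{\pm1\}$ and $\eta,\theta\in(0,1/2]$. The channel is $\K\rho=\eta\rho+(1-\eta)\nu$. It is the same in all instances, so simulations carry no information. For $\sigma\in\{\pm1\}^D$ let
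\[
\pi_\sigma(j,b)=\frac{1+\theta\sigma_jb}{2D},\qquad\mu_\sigma(j,b)=\frac{1+\eta\theta\sigma_jb}{2D}.
\]
Flipping $\sigma_j$ changes $\mu_\sigma$ only in block $j$. The change is $2\eta\theta/D$ in $\ell_1$ and at most $3\eta^2\theta^2/D$ in KL. If $n\le D/(6\eta^2\theta^2)$, Pinsker's inequality puts the two laws of the sample within total variation $1/2$. Summing the two-point bounds over the blocks (Assouad's argument), every estimator $\hat\mu$ has $\E\|\hat\mu-\mu\|_1\ge\eta\theta/2$.

Given the learner's output $\hat q$, the map $m\mapsto\K\int\hat q(\cdot|y)m(\dd y)$ is an $\eta$-contraction of probability vectors in $\ell_1$. Its fixed point $\hat\mu$ is an estimator, and
\[
\|\mu-\hat\mu\|_1\le2\|\mu-\K\pi_{\hat q}\|_1=2\eta\|\pi-\pi_{\hat q}\|_1 .
\]
Hence $\E H^2(\pi,\pi_{\hat q})\ge\theta^2/64$ and $\E H^2(\mu,\K\pi_{\hat q})\ge\eta^2\theta^2/64$. Take $\theta^2=300\eps$. The choice $\eta=1/2$ proves (i).

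If $q$ is the posterior of $\pi_{\sigma'}$, then $\pi_q(x)=\pi_{\sigma'}(x)\sum_yK(y|x)\mu_\sigma(y)/\mu_{\sigma'}(y)$. This is within absolute constant factors of the uniform law. On such laws $H^2$ is comparable to $D$ times the squared Euclidean distance, which $\K$ multiplies by $\eta^2$. So $\chi\le c'\eta^{-2}$ for an absolute $c'$, and the choice $\eta^2=c'/\chi_0$ proves (iii).

\paragraph{Simulator calls}
We adapt the bandit argument of \cite{auer}. Let $D=\lfloor\log N/\log C\rfloor$, $\X=[D]\times[C]$, $\Y=[D]\times\{\pm1\}$ and $\theta^2=1100\eps<1$. An instance is a vector $a\in[C]^D$. On input $(j,i)$ the channel returns $(j,b)$, where $b$ has mean $0$ if $i=a_j$ and mean $\theta$ otherwise. The prior gives mass $3/(4D)$ to each $(j,a_j)$ and spreads the rest evenly. Then $\pi\le C\nu$, and $\mu(j,b)=(1+\theta b/4)/(2D)$ does not depend on $a$.

Let $\hat\pi=\pi_{\hat q}$, $e=\|\mu-\K\hat\pi\|_1$ and $s=\frac1D\sum_j\hat\pi(a_j|j)$, with arbitrary conditionals on blocks of zero mass. The channel preserves $j$, so $\sum_j\hat\pi(j,a_j)\le s+e$. Comparing the means of $b$ gives $e\ge\theta(\frac34-s-e)$, and thus $e\ge\frac\theta2(\frac34-s)$.

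Suppose the expected number of calls is at most $m=DC/(64\theta^2)$. The quantity $\E s$ is the probability, averaged over $j$, that a guess drawn from $\hat\pi(\cdot|j)$ equals $a_j$. By Markov's inequality, the probability that block $j$ receives more than $m'=8m/D$ calls is at most $1/8$ on average over $j$.

Fix $j$ and the other coordinates of $a$, and abort the learner if it attempts more than $m'$ calls in block $j$. Let $\mathbb P_i$ be the law of its transcript when $a_j=i$. Let $\mathbb P_0$ be the law when every input in block $j$ gives mean $\theta$. If $N_i$ counts the calls at $(j,i)$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\theta^2\E_0N_i$. By the inequalities of Pinsker and Jensen,
\[
\frac1C\sum_i\mathbb P_i(\text{no abort, and the guess is }i)\le\frac1C+\sqrt{\frac{\theta^2m'}{2C}}\le\frac12 .
\]
So $\E s\le5/8$ and $\E e\ge\theta/16$. Hence $\E H^2(\mu,\K\hat\pi)\ge\theta^2/1024>\eps$, which proves (ii). \qed

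\subsection{Proof of Proposition~\ref{prop:offline}}

Let $\X=\Y=[D]\times\{\pm1\}$ with $\nu$ uniform. Take $\theta_1=1/2$ and $\theta_2=3/4$, and choose $u_i\in(0,1)$ by continuity so that
\[
\frac{\theta_i(1-u_i^2)}{1-u_i^2\theta_i^2}=\frac14 .
\]
The model $q_i$ maps an observation $(j,b)$ to $(j,a)$ with probability $(1+\theta_iab)/2$. An instance is a pair $(i,\sigma)$ with $\sigma\in\{\pm1\}^D$. It has $\mu(j,b)=(1+u_i\sigma_jb)/(2D)$, and its prior and channel are defined by $\pi\otimes K=P_{q_i}$. Thus $\pi(j,a)=(1+u_i\theta_i\sigma_ja)/(2D)$, which is positive and at most $2\nu(j,a)$. The channel preserves $j$, and
\[
\E[b\mid j,a]=\frac{u_i\sigma_j+\theta_ia}{1+u_i\theta_i\sigma_ja}
=\sigma_j\frac{u_i(1-\theta_i^2)}{1-u_i^2\theta_i^2}+\frac a4 .
\]
In particular it is injective. Using the wrong model shifts the mean of $a$ in each block by $u_i/4$. It therefore shifts the observation law by $u_i/16$ in $\ell_1$.

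Now draw $\sigma$ uniformly. The block indices of the $n+m$ data points are iid uniform for both values of $i$. They are distinct with probability at least $1-(n+m)^2/D$. Given distinct indices, the data points are independent, each observed sign is uniform, and each simulated pair has $a$ uniform and $\E[b|a]=a/4$. This law does not depend on $i$. For $D\ge3(n+m)^2$ the two hypotheses are within total variation $1/3$, so every rule errs with average probability at least $1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:marg}}

Let $p$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its Fourier transform $\hat p$ vanishes outside $[-1,1]$. Set $\mu=\nu=p$ and
\[
\pi_\pm(x)=p(x)\big(1\pm\tfrac12\cos3x\big),\qquad
K_{\pm,\omega}(y|x)=p(y)\Big(1+\frac{\cos(\omega y-3x)}{4\pm2\cos3x}\Big).
\]
These are probability densities because $\hat p(3)=\hat p(\omega)=0$.

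(i) The joint density of $\pi_\pm\otimes K_{\pm,\omega}$ is
\[
\pi_\pm(x)p(y)+\tfrac14p(x)p(y)\cos(\omega y-3x),
\]
and its $y$-marginal is $p$. The Fourier transform of the second term, in variables $(u,v)$, is supported in $\pm\big([2,4]\times[-\omega-1,-\omega+1]\big)$. It therefore vanishes on a neighborhood of $\{uv\ge0\}$.

The fields at time $t$ are determined by the functions $\E e^{\mathrm i\xi I_t}$, $\E[\dot I_te^{\mathrm i\xi I_t}]$ and $\E[ze^{\mathrm i\xi I_t}]$ of $\xi\in\R$. These involve the joint characteristic function of $(x,y)$ and its gradient only at the points $(\alpha_t\xi,\beta_t\xi)$, which lie in $\{uv\ge0\}$. So the fields equal those of the independent coupling of $\pi_\pm$ and $\mu$, which we call $\Theta_\pm$.

(ii) Since $\hat p(3k)=0$ for all integers $k\ne0$, the angle $3x$ is uniform on the circle when $x\sim p$. The average of $\cos t/(2+\cos t)$ over the circle is $-\kappa$, where $\kappa=2/\sqrt3-1$. It follows that
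\[
\K_{\pm,\omega}\pi_\mp(y)=p(y)\,(1\mp\kappa\cos\omega y).
\]
Its $L^1$ distance from $\mu$ is at least $\kappa\int p(y)\cos^2(\omega y)\,\dd y=\kappa/2$. Hence $H^2\ge\kappa^2/16>10^{-3}$.

(iii) We may assume that the learner makes exactly $m$ calls, at inputs $x_j$ with outputs $y_j$. Let $\mathbb P_0$ be the law of its transcript when the simulator ignores its input and returns iid draws from $p$. The transcript under $K_{\pm,\omega}$ has density
\[
\Lambda_{\pm,\omega}=\prod_{j=1}^m\Big(1+\frac{\cos(\omega y_j-3x_j)}{4\pm2\cos3x_j}\Big)\le2^m
\]
with respect to $\mathbb P_0$. For a fixed transcript, $\Lambda_{\pm,\omega}-1$ is a finite linear combination of the functions $\omega\mapsto\exp(\mathrm i\omega\sum_js_jy_j)$, with $s\in\{-1,0,1\}^m\setminus\{0\}$. Under $\mathbb P_0$ all the sums $\sum_js_jy_j$ are almost surely nonzero. So the average of $\Lambda_{\pm,\omega}$ over $\omega\in[2,\Omega]$ tends to $1$ almost surely as $\Omega\to\infty$, and in $L^1(\mathbb P_0)$ by dominated convergence.

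For both signs, the averaged law of the transcript thus converges in total variation to the same limit $\mathbb P_0$. The learner's average success probability tends to $1/2$, which proves the claim. \qed

\end{document}
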